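# Complete conditional type structures that fail the embedding test

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito (2023), extending Friedenberg (2010), shows that a complete, compact and continuous type structure generates all hierarchies of conditional beliefs. We ask how far this conclusion can be strengthened from hierarchies to type morphisms. We consider two players, a compact metrizable space of primitive uncertainty, and countably many clopen conditioning events. A countable structure has a type morphism into every complete, compact and continuous structure if and only if its beliefs contain no cycle. In particular, one such structure receives no type morphism from any finite structure. If the belief maps of the target are homeomorphisms, then every countable structure maps into it. Yet, provided that some conditioning event has at least two elements, the canonical structure maps only into a nowhere dense set of such targets. Under the same proviso, the canonical structure has continuum many arbitrarily small perturbations, all with homeomorphic belief maps, none of which maps into another.

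## 1 Introduction

Epistemic analyses of sequential games are often carried out in a "large" type structure, so that no belief is excluded in advance. Largeness has three standard meanings. A structure is *complete* if every conditional belief about the primitive uncertainty and the co-player's type is held by some type. It is *terminal* if it generates every hierarchy of conditional beliefs that any structure generates. It is *universal* if every structure is sent into it by a unique *type morphism*, that is, a map of types that commutes with the belief maps. The canonical structure of Battigalli and Siniscalchi (1999) has all three properties.

Call a structure *rich* if it is complete, its type sets are compact, and its belief maps are continuous. De Vito (2023, Theorem 1) proves that rich structures are terminal, which extends the theorem of Friedenberg (2010) for ordinary beliefs. He contrasts this "completeness test" with the "embedding test" based on type morphisms.

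How much of the embedding test does a rich structure pass? Uniqueness of morphisms is easily lost by duplicating types, so we ask only about existence. Existence matters because objects defined on types, such as equilibrium strategies, can be pulled back along a type morphism. We also consider rich structures whose belief maps are homeomorphisms, and call them *exact*. These are the compact solutions of the equation "types are homeomorphic to beliefs about types," which is the best-known property of the canonical structure.

We work with two players, a compact metrizable space of primitive uncertainty, and countably many clopen conditioning events. This covers finite games, as well as ordinary beliefs on a compact metrizable space. In (iii) and (iv) below we also assume that some conditioning event has at least two elements.

(i) A countable structure maps into every rich structure if and only if it is *acyclic*: there is no cycle of types, each assigning positive probability to the next. A single rich structure witnesses all the failures, and no finite structure maps into it (Theorem 1).

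(ii) Every countable structure maps into every exact structure (Theorem 2).

(iii) The canonical structure typically does not. On given type sets, the rich structures into which it maps are nowhere dense, and the same holds among exact structures (Theorem 3).

(iv) No rich structure maps into all exact structures. Moreover, the canonical structure has continuum many exact perturbations, arbitrarily close to it, none of which maps into another (Theorem 4).

All of these target structures satisfy the hypotheses of De Vito's theorem, so none of them misses a hierarchy.

Both of our constructions attach to each type a label that is constrained by the type's belief about the co-player's label. A type morphism would carry the labels back to its domain, and we choose constraints that cannot be met there. For (i), the labels are vertices of finite directed graphs without short cycles. For (iii) and (iv), a real-valued label is stored in a small distortion of beliefs, and the constraints have no measurable solution.

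**Related literature.** Friedenberg and Keisler (2021) show that, without topological hypotheses, a complete structure can miss hierarchies. We keep the topological hypotheses and test a stronger conclusion. The closest work is Friedenberg and Meier (2011). They show, for ordinary beliefs, that a hierarchy-preserving map need not be a type morphism, and they characterize when the two notions coincide. When the notions differ, it remains to decide whether *some* type morphism exists. De Vito (2023, Section 6) points out that a terminal structure may receive none from the canonical structure, and leaves the conditional case to further work. To our knowledge, Theorems 1, 3 and 4 are new even for ordinary beliefs.

Several ideas are borrowed. Theorem 1 uses the directed graphs that Anbalagan et al. (2015) derive from a theorem of Haight (1973) in order to rule out equilibria with small supports. Theorem 2 adapts the usual fixed-point proof of equilibrium existence on countable type sets (cf. Simon 2003). In Theorem 3, labels are forced to two extremes and then obey a parity rule with no measurable solution. This mechanism comes from the Bayesian games without measurable equilibria of Simon (2003), Hellman (2014), and Simon and Tomkowicz (2018). See Friedenberg and Meier (2017) for equilibria on universal structures, and Ochs and Oseledets (1999) for a related failure of fixed-point theorems for random maps. What we add is a way to insert such mechanisms into any rich structure by an arbitrarily small homeomorphic change of beliefs. Theorem 4 combines this with two classical tools of ergodic theory, the symbolic coding of rotations and the orthogonality of eigenfunctions.

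**Structure of the paper.** Sections 2–4 collect notation, definitions and known results. Section 5 states and proves the four theorems. Section 6 discusses their interpretation and scope. The lemmas are proved in the Appendix.

## 2 Preliminaries

Every metrizable space $X$ carries its Borel $\sigma$-algebra. The set $\Delta(X)$ of Borel probability measures has the topology of weak convergence, and $\delta_x$ is the Dirac measure at $x$. "Countable" includes finite. For $x\in\mathbb R$ or $x\in\mathbb R/\mathbb Z$, we put $\chi(x):=\exp(2\pi\sqrt{-1}\,x)$.

A set of vertices of a directed graph is **dominated** if some vertex has an arc to each of its elements.

**Fact 1** (Anbalagan et al. 2015, Theorem 4.4). *For every $n\ge1$ there is a finite directed graph $G_n$, with non-empty vertex set $V_n$, that has no directed cycle of length at most $n$ (in particular, no loop) and in which every set of at most $n$ vertices is dominated.*

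Every closed directed walk of positive length contains a cycle. Hence $G_n$ has no closed directed walk of length $1,\dots,n$.

## 3 Conditional probability systems

The players are $a$ and $b$. If $i$ is a player, $j$ is the other one. We maintain two assumptions.

- The space $S$ of primitive uncertainty is non-empty, compact and metrizable.
- Each player $i$ has a non-empty countable family $\mathcal B_i$ of non-empty clopen subsets of $S$, called **conditioning events**.

Ordinary beliefs are the case $\mathcal B_a=\mathcal B_b=\{S\}$.

**Definition 1.** Let $Y$ be a non-empty metrizable space. A **conditional probability system (CPS)** of player $i$ on $S\times Y$ is an array $\mu=(\mu(\cdot|B))_{B\in\mathcal B_i}$ of elements of $\Delta(S\times Y)$ such that $\mu(B\times Y|B)=1$ for all $B\in\mathcal B_i$, and
$$\mu(E|C)=\mu(E|B)\,\mu(B\times Y|C)$$
whenever $B\subseteq C$ belong to $\mathcal B_i$ and $E\subseteq B\times Y$ is Borel.

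We write $\Delta_i(Y)$ for the set of these CPSs, viewed as a subspace of $\Delta(S\times Y)^{\mathcal B_i}$. A CPS on $S$ is the case in which $Y$ is a singleton.

For a Borel map $f:Y\to Z$, let $f_*\mu\in\Delta_i(Z)$ be the array of images of the measures $\mu(\cdot|B)$ under $(\mathrm{Id}_S,f)$. If $Y$ and $Z$ are compact, then $\Delta_i(Y)$ is compact and metrizable, and $f_*$ is continuous whenever $f$ is (De Vito 2023, Lemmas 1 and 2).

If $\xi$ is a CPS of player $i$ on $S$ and $\nu\in\Delta(Y)$, then $\xi\otimes\nu:=(\xi(\cdot|B)\otimes\nu)_{B\in\mathcal B_i}$ belongs to $\Delta_i(Y)$. Fix weights $c_B>0$, for $B\in\mathcal B_i$, that sum to one, and put
$$m_i(\mu):=\sum_{B\in\mathcal B_i}c_B\,\mu(S\times\cdot\,|B)\in\Delta(Y).$$
The map $m_i$ is continuous, and $m_i(f_*\mu)$ is the image of $m_i(\mu)$ under $f$.

A mixture of two CPSs need not be a CPS, so we shall perturb beliefs by reweighting them. Given a continuous $\varphi:S\to[0,1]$ and $r\in\mathbb R$, define
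$$\mu^r(E|B):=\frac{\int_E e^{r\varphi(s)}\,d\mu(\cdot|B)}{\int e^{r\varphi(s)}\,d\mu(\cdot|B)}.$$
Note that $\mu^0=\mu$ and $(\xi\otimes\nu)^r=\xi^r\otimes\nu$.

**Lemma 1.** *Fix a player $i$, a non-empty compact metrizable space $Y$ and a continuous $\varphi:S\to[0,1]$.*

*(i) For any $s_0,s_1\in S$, there is a CPS $\xi$ of player $i$ on $S$ such that $\xi(\cdot|B)$ is uniform on $B\cap\{s_0,s_1\}$ whenever this set is non-empty. In particular, $\Delta_i(Y)\neq\emptyset$.*

*(ii) The map $(\mu,r)\mapsto\mu^r$ is continuous from $\Delta_i(Y)\times\mathbb R$ to $\Delta_i(Y)$, and $(\mu^r)^{r'}=\mu^{r+r'}$.*

*(iii) $e^{-|r|}\mu(E|B)\le\mu^r(E|B)\le e^{|r|}\mu(E|B)$ for all $E$ and $B$.*

*(iv) For every Borel $g:S\times Y\to[0,1]$, the function $r\mapsto\int g\,d\mu^r(\cdot|B)$ is $1$-Lipschitz.*

## 4 Type structures and type morphisms

### 4.1 Type structures

**Definition 2.** A **type structure** $\mathcal T=(T_i,\beta_i)_{i\in\{a,b\}}$ consists of non-empty metrizable **type sets** $T_i$ and Borel **belief maps** $\beta_i:T_i\to\Delta_i(T_j)$. It is **finite**, **countable** or **compact** if both type sets are. It is **continuous** if both belief maps are continuous, and **complete** if both are surjective.

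**Definition 3.** A type structure is **rich** if it is complete, compact and continuous. It is **exact** if it is compact and both belief maps are homeomorphisms.

We regard $T_a$ and $T_b$ as disjoint. For $t\in T_i$ and $u\in T_j$, write $t\to u$ if $m_i(\beta_i(t))(\{u\})>0$. This says that $t$ assigns positive probability to $u$ given some conditioning event.

**Definition 4.** A type structure is **acyclic** if there is no sequence $t_0\to t_1\to\dots\to t_r=t_0$ with $r\ge1$.

In a finite structure every type has a successor, so no finite structure is acyclic.

### 4.2 Type morphisms and the canonical structure

**Definition 5.** A **type morphism** from $\mathcal T^*$ to $\mathcal T$ is a pair $f=(f_a,f_b)$ of Borel maps $f_i:T_i^*\to T_i$ such that, for each $i$ and each $t\in T_i^*$,
$$\beta_i(f_i(t))=(f_j)_*\beta_i^*(t).\tag{4.1}$$
If one exists, we say that $\mathcal T^*$ **maps into** $\mathcal T$.

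Neither injectivity nor uniqueness is required. By (4.1), type morphisms preserve the relation $\to$.

The **canonical structure** $\mathcal T^{\mathrm c}$ has as its types the collectively coherent hierarchies of conditional beliefs. We need only the following properties (Battigalli and Siniscalchi 1999; De Vito 2023, Propositions 1 and 2, Remarks 3–5, Theorem 1 and Section 6).

**Fact 2.** *The structure $\mathcal T^{\mathrm c}$ is exact. Every type structure $\mathcal T$ has exactly one type morphism into $\mathcal T^{\mathrm c}$, namely the map $h$ that sends each type to its hierarchy. If $\mathcal T$ is rich, then $h_a$ and $h_b$ are continuous and surjective.*

Surjectivity of $h_a$ and $h_b$ is equivalent to terminality of $\mathcal T$.

## 5 Type morphisms into rich structures

### 5.1 When countable structures map into rich ones

**Theorem 1.** *There is a rich and acyclic type structure $\mathcal T^\sharp$. For every countable type structure $\mathcal T^*$, the following are equivalent:*

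*(i) $\mathcal T^*$ maps into every rich structure;*

*(ii) $\mathcal T^*$ maps into $\mathcal T^\sharp$;*

*(iii) $\mathcal T^*$ is acyclic.*

*In particular, no finite type structure maps into $\mathcal T^\sharp$.*

The proof uses the next lemma. It says that richness is compatible with any closed constraint on labels that leaves at least one label available for each belief.

**Lemma 2.** *Let $A_a$ and $A_b$ be non-empty compact metrizable spaces. For each $i$, let $\Gamma_i\subseteq A_i\times\Delta_i(A_j)$ be a closed set that projects onto $\Delta_i(A_j)$. Then there are a rich structure $\mathcal T$ and continuous maps $\ell_i:T_i\to A_i$ such that*
$$\big(\ell_i(t),(\ell_j)_*\beta_i(t)\big)\in\Gamma_i\qquad\text{for each }i\text{ and each }t\in T_i.$$

**Proof of Theorem 1.** Take the graphs of Fact 1 and put $A_a=A_b=A:=\prod_{n\ge1}V_n$. Let $\Gamma_i$ be the set of pairs $(x,\mu)\in A\times\Delta_i(A)$ such that, for all $n$ and all $v\in V_n$,
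$$m_i(\mu)(\{x'\in A:x'_n=v\})>1/n\quad\Longrightarrow\quad(x_n,v)\text{ is an arc of }G_n.$$
The sets $\{x':x'_n=v\}$ are clopen. So each implication fails on an open set, and $\Gamma_i$ is closed. Given $\mu$ and $n$, fewer than $n$ vertices satisfy the premise, and we can choose an $x_n$ that dominates them. Hence $\Gamma_i$ projects onto $\Delta_i(A)$. Let $\mathcal T^\sharp$ and its labels be given by Lemma 2.

Suppose that $t_0\to\dots\to t_r=t_0$ in $\mathcal T^\sharp$. Each arrow is witnessed by an atom of positive mass. Choose $n\ge r$ so that all $r$ masses exceed $1/n$. Then the $n$-th coordinates of the labels of $t_0,\dots,t_r$ form a closed directed walk of length $r$ in $G_n$, which is impossible. Thus $\mathcal T^\sharp$ is acyclic.

Clearly (i) implies (ii). Since type morphisms preserve $\to$, (ii) implies (iii).

Assume (iii), and let $\mathcal T$ be rich. The set
$$M:=(T_a)^{T_a^*}\times(T_b)^{T_b^*}$$
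is compact and metrizable. Its elements are pairs of Borel maps, because $\mathcal T^*$ is countable. By dominated convergence, for each $t\in T_i^*$ the map
$$M\to\Delta_i(T_j),\qquad f\mapsto(f_j)_*\beta_i^*(t),\tag{5.1}$$
is continuous. So the set $M_t$ of those $f$ that satisfy (4.1) at $t$ is closed. It suffices to show that the sets $M_t$ have the finite intersection property.

By acyclicity, any finite set of types can be listed as $t_1,\dots,t_n$ so that $t_p\to t_q$ implies $q<p$. Start from any $f\in M$. For $q=1,\dots,n$ in turn, redefine $f$ at $t_q$ so that (4.1) holds at $t_q$. Completeness of $\mathcal T$ makes this possible. The change does not affect (4.1) at $t_p$ for $p<q$, because $t_p\to t_q$ is false. The final map lies in $M_{t_1}\cap\dots\cap M_{t_n}$. This proves (i). $\blacksquare$

Two comments are in order. First, $\mathcal T^\sharp$ generates every hierarchy, but it has no pair of types $(t_a,t_b)$ in which each assigns positive probability to the other. Second, acyclicity places no restriction on hierarchies. Given any countable $\mathcal T^*$, take the type sets $T_i^*\times\mathbb N$, and let $(t,n)$ hold the image of $\beta_i^*(t)$ under $u\mapsto(u,n+1)$. This structure is countable and acyclic, and it generates the same hierarchies as $\mathcal T^*$.

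For exact targets, cycles are no longer an obstacle.

**Theorem 2.** *Every countable type structure maps into every exact type structure.*

**Proof.** Let $\mathcal T^*$ be countable and $\mathcal T$ exact. For $t\in T_i^*$, let $Q_t$ be the set of CPSs in $\Delta_i(T_j)$ whose marginal on $S$ is that of $\beta_i^*(t)$. This set is closed, and it contains the range of (5.1). It is also convex, because once the marginal on $S$ is fixed, the conditions of Definition 1 are linear.

Hence $Q:=\prod_tQ_t$, where $t$ ranges over the types of both players in $\mathcal T^*$, is non-empty, compact and convex. It lies in a product of spaces of signed measures with their weak topologies, which is a locally convex Hausdorff space.

Given $\mu=(\mu_t)_t\in Q$, put $f_i^\mu(t):=\beta_i^{-1}(\mu_t)$ for $t\in T_i^*$. The map
$$\mu\mapsto\big((f_j^\mu)_*\beta_i^*(t)\big)_t$$
sends $Q$ to itself. It is continuous, since the maps $\beta_i^{-1}$ and (5.1) are. By the Schauder–Tychonoff theorem it has a fixed point $\mu$, and $f^\mu$ satisfies (4.1). $\blacksquare$

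### 5.2 When the canonical structure does not map into rich ones

Theorem 2 suggests that exact structures might receive a morphism from every structure. Since every structure maps into $\mathcal T^{\mathrm c}$, this amounts to receiving one from $\mathcal T^{\mathrm c}$. We show that an arbitrarily small change of beliefs destroys this property.

**Definition 6.** Let $\mathcal T$ be rich and let $\eta>0$. An **$\eta$-perturbation** of $\mathcal T$ is a structure with the same type sets and with belief maps $\Phi_i\circ\beta_i$, where $\Phi_i$ is a homeomorphism of $\Delta_i(T_j)$ onto itself such that, for all $\mu$, $E$ and $B$,
$$e^{-\eta}\mu(E|B)\le\Phi_i(\mu)(E|B)\le e^{\eta}\mu(E|B).$$

Perturbations preserve richness, exactness, and the null events of every type.

We give the set of continuous structures on fixed compact type sets the topology of uniform convergence of belief maps. Since $\Delta_i(T_j)$ is compact, this topology does not depend on the choice of metric. An $\eta$-perturbation changes the integral of any $[0,1]$-valued function by at most $e^\eta-1$. So every neighborhood of $\mathcal T$ contains all its $\eta$-perturbations when $\eta$ is small.

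**Theorem 3.** *Suppose that some conditioning event has at least two elements. Let $\mathcal T$ be rich and let $\eta>0$. Then some $\eta$-perturbation of $\mathcal T$ has an open neighborhood into no member of which $\mathcal T^{\mathrm c}$ maps.*

*Consequently, among the rich structures on given type sets, those into which $\mathcal T^{\mathrm c}$ maps form a nowhere dense set. The same is true among the exact structures on given type sets.*

For the rest of Section 5, name the players so that some $B_a\in\mathcal B_a$ contains distinct points $s_0$ and $s_1$. Fix a continuous $\varphi:S\to[0,1]$ with $\varphi(s_0)=0$ and $\varphi(s_1)=1$, and let $\xi$ be the CPS of player $a$ given by Lemma 1(i). Then
$$\int\varphi\,d\xi^r(\cdot|B_a)=\lambda(r):=\frac{e^r}{1+e^r},\tag{5.2}$$
so the CPSs $\xi^r$ are distinct. Fix also a CPS $\rho$ of player $b$ on $S$.

For two types $t,t'$ of player $a$ in any structure, and for $r\in\mathbb R$, write $t\leadsto_r t'$ if there is a type $u$ of player $b$ with
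$$\beta_a(t)=\xi^r\otimes\delta_u\qquad\text{and}\qquad\beta_b(u)=\rho\otimes\delta_{t'}.\tag{5.3}$$
Type morphisms preserve each relation $\leadsto_r$.

**Remark 1.** *In $\mathcal T^{\mathrm c}$, the first term of an infinite chain $t_0\leadsto_{r_0}t_1\leadsto_{r_1}\cdots$ is determined by the sequence $(r_n)_{n\ge0}$.*

To see this, consider the structure with both type sets equal to $\{0,1,2,\dots\}$, in which $\beta_a(n)=\xi^{r_n}\otimes\delta_n$ and $\beta_b(n)=\rho\otimes\delta_{n+1}$. Each such chain defines a type morphism from this structure into $\mathcal T^{\mathrm c}$, and by Fact 2 there is only one.

The following lemma is the crucial step. It inserts three arbitrary Lipschitz maps of the interval into any rich structure.

**Lemma 3.** *Let $\mathcal T$ be rich, let $\eta>0$, and let $F_1,F_2,F_3:[0,1]\to[0,1]$ be Lipschitz. There are an $\eta$-perturbation $\mathcal T'$ of $\mathcal T$, a continuous $\ell:T_a\to[0,1]$ and a number $\varepsilon>0$ with the following property. If $k\in\{1,2,3\}$ and $t\leadsto_k t'$ in $\mathcal T'$, then*
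$$\ell(t)=F_k(\ell(t')),\qquad\text{and}\qquad t\leadsto_{k+\varepsilon\ell(t)}t'\ \text{ in }\mathcal T.$$

Next we describe what every rich domain of a morphism contains. Given a rich structure $\mathcal T^*$, put
$$X_k:=\{t\in T_a^*:t\leadsto_k t'\text{ for some }t'\},\qquad X:=X_1\cup X_2\cup X_3.$$
By (5.2) and (5.3), a type $t\in X$ determines both $k$ and $t'$. Write $\sigma(t):=t'$.

**Lemma 4.** *The sets $X_k$ are compact, and $\sigma:X\to T_a^*$ is continuous. There is a $P\in\Delta(T_a^*)$ such that*
$$P(X_k\cap\sigma^{-1}(E))=\tfrac13P(E)\tag{5.4}$$
*for each $k\in\{1,2,3\}$ and each Borel $E\subseteq T_a^*$.*

Fix one such $P$ for each rich $\mathcal T^*$. By (5.4), $P(X)=1$ and $\sigma$ preserves $P$. So the compact set $\Omega$ on which all iterates of $\sigma$ are defined has probability one. For $t\in\Omega$ and $n\ge0$, let $\kappa_n(t)$ be the index $k$ with $\sigma^n(t)\in X_k$. Each $\kappa_n$ is continuous. Iterating (5.4) gives
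$$P(\kappa_0=k_0,\dots,\kappa_{n-1}=k_{n-1},\ \sigma^n\in E)=3^{-n}P(E).\tag{5.5}$$

For $\theta\in\mathbb R$, a **$\theta$-phase** of $\mathcal T^*$ is a Borel function $z:T_a^*\to\mathbb C$ with $|z|=1$ such that, $P$-almost surely,
$$z=\chi(\theta)\,(z\circ\sigma)\ \text{ on }X_1,\qquad z=z\circ\sigma\ \text{ on }X_2\cup X_3.$$
The constant $1$ is a $0$-phase. Orthogonality below refers to $L^2(P)$.

**Lemma 5.** *Let $\mathcal T^*$ be rich.*

*(i) Let $Z\subseteq T_a^*$ be Borel with $\sigma^{-1}(Z)\subseteq Z$. Suppose that Borel sets $E_1,E_2,E_3$ cover $T_a^*$ and that $X_k\cap\sigma^{-1}(E_k)\subseteq Z$ for each $k$. Then $P(Z)=1$.*

*(ii) If $\theta-\theta'\notin\mathbb Z$, then every $\theta$-phase is orthogonal to every $\theta'$-phase.*

*(iii) Let $\psi:T_a^*\to[0,1]$ be continuous. Suppose that, on $\Omega$, $\psi$ is a Borel function of $(\kappa_0,\psi\circ\sigma)$, and that the sequence $(\kappa_n,\psi\circ\sigma^n)_{n\ge0}$ separates the points of $\Omega$. Then no phase is orthogonal to all bounded Borel functions of $\psi$.*

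**Proof of Theorem 3.** Let $F_1$ equal $1$ on $[0,\frac12]$ and $0$ on $[\frac34,1]$. Let $F_2=F_3$ equal $0$ on $[0,\frac14]$ and $1$ on $[\frac12,1]$. Interpolate linearly in both cases, and take $\mathcal T'$ and $\ell$ from Lemma 3. Let $\mathcal U$ be the set of continuous structures on the type sets of $\mathcal T$ in which, for each $k\in\{1,2,3\}$,
$$t\leadsto_k t'\quad\Longrightarrow\quad|\ell(t)-F_k(\ell(t'))|<\tfrac14.\tag{5.6}$$

The set $\mathcal U$ contains $\mathcal T'$. To see that it is open, take a convergent sequence of structures outside $\mathcal U$. For the $n$-th one, choose an index $k_n$ and types $t_n,u_n,t'_n$ that satisfy (5.3) with $r=k_n$ and violate the inequality in (5.6). Along a subsequence, $k_n$ is constant and the three types converge. Since the belief maps converge uniformly, the limit types satisfy (5.3) in the limit structure. They still violate the inequality, so the limit structure is outside $\mathcal U$.

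Suppose that $f$ is a type morphism from $\mathcal T^*:=\mathcal T^{\mathrm c}$ to a member of $\mathcal U$. The Borel function $y:=\ell\circ f_a$ satisfies
$$|y-F_k(y\circ\sigma)|<\tfrac14\qquad\text{on }X_k.\tag{5.7}$$
Put $Z_0:=\{y\le\frac14\}$, $Z_1:=\{y\ge\frac34\}$ and $Z:=Z_0\cup Z_1$. Let $t\in X$ and $\sigma(t)\in Z_c$, where $c\in\{0,1\}$. By (5.7),
$$t\in Z_{1-c}\ \text{ if }t\in X_1,\qquad t\in Z_c\ \text{ if }t\in X_2\cup X_3.\tag{5.8}$$
In particular, $\sigma^{-1}(Z)\subseteq Z$. Let $E_1:=\{y\le\frac12\}$ and $E_2=E_3:=\{y\ge\frac12\}$. Since $F_k(y)=1$ on $E_k$, (5.7) gives $X_k\cap\sigma^{-1}(E_k)\subseteq Z$. By Lemma 5(i), $P(Z)=1$.

Let $z$ equal $1$ on $Z_0$ and $-1$ elsewhere. By (5.8), $z$ is a $\frac12$-phase. By Lemma 5(ii), it is orthogonal to the constants. But Remark 1 shows that $(\kappa_n)_{n\ge0}$ separates the points of $\Omega$. This contradicts Lemma 5(iii), applied with $\psi$ constant.

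Finally, let $\mathcal T$ range over the rich (respectively, exact) structures on given type sets, and let $\eta$ tend to zero. The resulting sets $\mathcal U$ cover a relatively open and dense subset of that class, into no member of which $\mathcal T^{\mathrm c}$ maps. $\blacksquare$

### 5.3 When rich structures are incomparable

Every rich structure maps into $\mathcal T^{\mathrm c}$. Is there a rich structure at the opposite end, which maps into all rich structures? Replacing the parity rule by an irrational rotation shows that there is not.

**Theorem 4.** *Suppose that some conditioning event has at least two elements. Let $\mathcal T$ be rich and let $\eta>0$. There are $\eta$-perturbations $\mathcal T^\theta$ of $\mathcal T$, indexed by the irrational numbers $\theta\in(0,1)$, with the following properties.*

*(i) Each rich structure maps into $\mathcal T^\theta$ for at most countably many $\theta$.*

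*(ii) If $\mathcal T=\mathcal T^{\mathrm c}$ and $\mathcal T^\theta$ maps into $\mathcal T^{\theta'}$, then $\theta'\in\mathbb Z+\mathbb Z\theta$.*

*Consequently, no rich structure maps into all exact structures. Moreover, $\mathcal T^{\mathrm c}$ has continuum many exact $\eta$-perturbations, none of which maps into another.*

We need the usual symbolic model of a rotation, placed inside the interval.

**Lemma 6.** *For every irrational $\theta$, there are a non-empty compact $K\subseteq[0,1]$, a Lipschitz map $R:[0,1]\to[0,1]$ with $R(K)\subseteq K$, and a continuous $q:K\to\mathbb R/\mathbb Z$ such that $q\circ R=q+\theta$ on $K$. Moreover, $q^{-1}(x)$ is a singleton for all $x$ outside a countable set, and there it depends continuously on $x$.*

**Proof of Theorem 4.** Fix $\theta$, and take $K$, $R$ and $q$ from Lemma 6. Let $d(y)$ be the distance from $y$ to $K$, and put
$$F_1:=R,\qquad F_2(y):=\min\{1,y+d(y)\},\qquad F_3(y):=\max\{0,y-d(y)\}.$$
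These maps are Lipschitz and send $K$ into $K$, and $F_2$ and $F_3$ are the identity on $K$. For every $y$, at least one of $F_2(y)$ and $F_3(y)$ lies in $K$. Let $\mathcal T^\theta$ and $\ell_\theta$ be given by Lemma 3.

Let $f$ be a type morphism from a rich $\mathcal T^*$ to $\mathcal T^\theta$, and put $y:=\ell_\theta\circ f_a$. Then $y=F_k(y\circ\sigma)$ on $X_k$. Apply Lemma 5(i) with $Z:=\{y\in K\}$ and $E_k:=\{F_k(y)\in K\}$. It shows that $y\in K$ almost surely. Hence
$$z:=\chi(q(y)),\tag{5.9}$$
extended by $1$ outside $Z$, is a $\theta$-phase of $\mathcal T^*$.

Part (i): Fix a rich $\mathcal T^*$. Its measure $P$ does not depend on $\theta$. For each $\theta$ such that $\mathcal T^*$ maps into $\mathcal T^\theta$, choose a $\theta$-phase. By Lemma 5(ii), these phases are orthonormal. Since $T_a^*$ is compact and metrizable, $L^2(P)$ is separable. So there are at most countably many of them.

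Part (ii): Let $\mathcal T=\mathcal T^{\mathrm c}$ and $\mathcal T^*:=\mathcal T^\theta$. Taking $f$ to be the identity in (5.9) gives the $\theta$-phase $z=\chi(q(\ell_\theta))$. For each $n\in\mathbb Z$, the function $z^n$ is an $n\theta$-phase. By Lemma 5(ii), $\int z^n\,dP=0$ for $n\ne0$, so $q(\ell_\theta)$ is uniformly distributed on $\mathbb R/\mathbb Z$. It therefore avoids the countable set of Lemma 6 almost surely. Thus $\ell_\theta$ is almost surely a Borel function of $q(\ell_\theta)$.

Suppose that $\mathcal T^\theta$ maps into $\mathcal T^{\theta'}$ and that $\theta'\notin\mathbb Z+\mathbb Z\theta$. Then $\mathcal T^\theta$ has a $\theta'$-phase $z'$. By Lemma 5(ii), $z'$ is orthogonal to every $z^n$. Trigonometric polynomials are dense in $L^2(\mathbb R/\mathbb Z)$. So $z'$ is orthogonal to every bounded Borel function of $q(\ell_\theta)$, and hence to every bounded Borel function of $\ell_\theta$.

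To reach a contradiction, we check the hypotheses of Lemma 5(iii) for $\psi:=\ell_\theta$. On $\Omega$ we have $\psi=F_{\kappa_0}(\psi\circ\sigma)$. By the last clause of Lemma 3, each $t\in\Omega$ starts a chain
$$t\leadsto_{r_0}\sigma(t)\leadsto_{r_1}\sigma^2(t)\leadsto_{r_2}\cdots\quad\text{in }\mathcal T^{\mathrm c},\qquad r_n=\kappa_n(t)+\varepsilon\,\psi(\sigma^n(t)).$$
By Remark 1, the sequence $(\kappa_n(t),\psi(\sigma^n(t)))_{n\ge0}$ determines $t$. So Lemma 5(iii) applies, and (ii) follows.

For the final assertions, take $\mathcal T=\mathcal T^{\mathrm c}$, so that every $\mathcal T^\theta$ is exact. The first assertion follows from (i). For the second, apply (ii) to a set of continuum many numbers $\theta$ that, together with $1$, are linearly independent over $\mathbb Q$. $\blacksquare$

Under its hypothesis, Theorem 4 also shows that countability cannot be dropped from Theorem 1. The structure $\mathcal T^\sharp$ is acyclic, yet it fails to map into some exact structure.

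## 6 Discussion

**The role of redundancy.** A structure is redundant if two types of the same player have the same hierarchy. De Vito (2023, Section 6) traces the possible absence of a morphism from $\mathcal T^{\mathrm c}$ to redundancy of the target. For rich targets, redundancy is indeed necessary. Without it, the maps $h_i$ of Fact 2 are homeomorphisms, and their inverses form a type morphism.

Redundancy is not sufficient, however. Let $\widetilde{\mathcal T}$ be the canonical structure over $S\times\{0,1\}$, with conditioning events $B\times\{0,1\}$. Put $T_i:=\{0,1\}\times\widetilde T_i$ and $\beta_i(c,t):=\widetilde\beta_i(t)$. This defines a rich and redundant structure over $S$. Regard $\mathcal T^{\mathrm c}$ as a structure over $S\times\{0,1\}$ in which the second coordinate is always believed to be $0$, and let $\widetilde h$ be its morphism into $\widetilde{\mathcal T}$. Then $t\mapsto(0,\widetilde h_i(t))$ is a type morphism from $\mathcal T^{\mathrm c}$ to $\mathcal T$.

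**Type morphisms and pure equilibria.** The resemblance between our proofs and the literature on Bayesian games has a simple explanation. Assume ordinary beliefs. A *continuous game* has non-empty compact metrizable action sets $A_i$ and continuous payoffs on $S\times A_a\times A_b$. A *pure equilibrium* on $\mathcal T^*$ is a pair of Borel maps $\alpha_i:T_i^*\to A_i$ such that each $\alpha_i(t)$ is a best reply to $(\alpha_j)_*\beta_i^*(t)$.

**Proposition 1.** *With ordinary beliefs, a type structure maps into every rich structure if and only if every continuous game has a pure equilibrium on it.*

**Proof.** Given a game, apply Lemma 2 with $\Gamma_i$ equal to the set of pairs $(x,\mu)$ in which $x$ is a best reply to $\mu$. If $f$ is a morphism into the resulting structure, then $(\ell_i\circ f_i)_i$ is a pure equilibrium.

Conversely, let $\mathcal T$ be rich. For each $i$, choose a sequence $(g_{i,n})_{n\ge1}$ that is dense in the unit ball of $C(S\times T_j)$. Put $A_i:=T_i$, and give player $i$ the quadratic score
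$$-\sum_{n\ge1}2^{-n}\Big(g_{i,n}(s,t_j)-\int g_{i,n}\,d\beta_i(t_i)\Big)^2.$$
Up to a term that does not depend on $t_i$, its expectation under $\mu$ is
$$-\sum_{n\ge1}2^{-n}\Big(\int g_{i,n}\,d\mu-\int g_{i,n}\,d\beta_i(t_i)\Big)^2.$$
By completeness, the best replies to $\mu$ are exactly the elements of $\beta_i^{-1}(\mu)$. So the pure equilibria of this game are exactly the type morphisms into $\mathcal T$. $\blacksquare$

By Theorem 1, the countable ordinary structures on which every continuous game has a pure equilibrium are therefore exactly the acyclic ones.

**Scope.** We have assumed throughout that $S$ is compact and that conditioning events are clopen. Without these assumptions, rich structures may not exist (De Vito 2023, Section 5.1). The additional hypothesis of Theorems 3 and 4 excludes only the case in which every conditioning event reveals $s$. For uncountable structures, we have no combinatorial criterion comparable to acyclicity.

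## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** Part (i): Well-order $S$. If $B$ meets $\{s_0,s_1\}$, let $\xi(\cdot|B)$ be uniform on the intersection. Otherwise, let it be the Dirac measure at the least element of $B$. Take $B\subseteq C$ in $\mathcal B_i$. If $\xi(B|C)=0$, both sides of the identity in Definition 1 vanish. If $\xi(B|C)>0$, there are two cases. Either both sets meet $\{s_0,s_1\}$, or neither does and they have the same least element. In both cases, $\xi(\cdot|B)$ is obtained by conditioning $\xi(\cdot|C)$ on $B$.

Part (ii): Let $N_B:=\int e^{r\varphi}\,d\mu(\cdot|B)$. Clearly $\mu^r(B\times Y|B)=1$. If $B\subseteq C$, the restriction of $\mu(\cdot|C)$ to $B\times Y$ equals $\mu(B\times Y|C)\,\mu(\cdot|B)$. So, for every Borel $E\subseteq B\times Y$,
$$\mu^r(E|C)=\frac{\mu(B\times Y|C)\,N_B}{N_C}\,\mu^r(E|B).$$
Taking $E=B\times Y$ identifies the fraction as $\mu^r(B\times Y|C)$. Thus $\mu^r$ is a CPS. For continuous $g$, the integral $\int g\,e^{r\varphi}\,d\mu(\cdot|B)$ is jointly continuous in $(\mu,r)$, and $N_B>0$. This gives continuity. The identity $(\mu^r)^{r'}=\mu^{r+r'}$ follows by multiplying densities.

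Part (iii): The ratio of any two values of $e^{r\varphi}$ is at most $e^{|r|}$, and $N_B$ is an average of such values.

Part (iv): The derivative in $r$ is the covariance of $g$ and $\varphi$ under $\mu^r(\cdot|B)$. Its absolute value is at most $1$. $\blacksquare$

## Appendix B. Proofs for Section 5.1

We start from a surjection of the Cantor space, as in De Vito (2023, Section 5.1). We then impose common belief of the constraint, as Brandenburger and Dekel (1993) do for coherence.

**Proof of Lemma 2.** Let $W_a$ and $W_b$ be copies of the Cantor space. Every non-empty compact metrizable space is a continuous image of the Cantor space, so there are continuous surjections
$$(\ell_i,\gamma_i):W_i\to A_i\times\Delta_i(W_j).$$
Define
$$W_i^0:=\{w\in W_i:(\ell_i(w),(\ell_j)_*\gamma_i(w))\in\Gamma_i\}.$$
This set is closed. Given $\mu\in\Delta_i(W_j)$, choose $x$ with $(x,(\ell_j)_*\mu)\in\Gamma_i$, and then choose $w$ with $(\ell_i,\gamma_i)(w)=(x,\mu)$. This shows that
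$$\gamma_i(W_i^0)=\Delta_i(W_j).\tag{B.1}$$

For $n\ge0$, put
$$W_i^{n+1}:=\{w\in W_i^0:\gamma_i(w)(S\times W_j^n|B)=1\text{ for all }B\in\mathcal B_i\}.$$
By induction these sets decrease, and they are closed by the Portmanteau theorem. They are also non-empty: apply (B.1) to the product of a CPS on $S$ with a Dirac measure at a point of $W_j^n$.

Hence $T_i:=\bigcap_nW_i^n$ is non-empty and compact. By countable additivity,
$$T_i=\{w\in W_i^0:\gamma_i(w)(S\times T_j|B)=1\text{ for all }B\in\mathcal B_i\}.\tag{B.2}$$
The inclusion of $T_j$ in $W_j$ induces a continuous injection of the compact space $\Delta_i(T_j)$ into $\Delta_i(W_j)$. It is therefore a homeomorphism onto its image, which is the set of CPSs concentrated on $S\times T_j$. With this identification, let $\beta_i$ be the restriction of $\gamma_i$ to $T_i$. This map is continuous, and it is onto $\Delta_i(T_j)$ by (B.1) and (B.2). The condition on labels holds because $T_i\subseteq W_i^0$. $\blacksquare$

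## Appendix C. Proofs for Sections 5.2 and 5.3

**Proof of Lemma 3.** Choose a function $\Lambda:[0,1]^2\to[0,1]$ and a constant $L>0$ such that
$$\Lambda(\lambda(k),y)=F_k(y)\quad(k=1,2,3),\qquad|\Lambda(x,y)-\Lambda(x',y')|\le L\big(|x-x'|+|y-y'|\big).$$
For instance, interpolate linearly in $x$ between the points $\lambda(k)$, and keep $\Lambda$ constant in $x$ below $\lambda(1)$ and above $\lambda(3)$. Fix $\varepsilon$ with $0<\varepsilon<\min\{1,\eta,1/(4L)\}$.

The intervals $\lambda([k,k+\varepsilon])$, for $k=1,2,3$, are pairwise disjoint. So there is a continuous $\alpha:[0,1]\to[0,1]$ such that
$$\alpha(\lambda(k+\varepsilon y))=y\qquad\text{for }k=1,2,3\text{ and }y\in[0,1].\tag{C.1}$$

Fix any $B_b\in\mathcal B_b$. For $\mu\in\Delta_a(T_b)$, $t\in T_a$ and $u\in T_b$, define in turn
$$p(\mu):=\int\varphi\,d\mu(\cdot|B_a),\qquad\ell(t):=\alpha\big(p(\beta_a(t))\big),\qquad\bar\ell(u):=\int\ell\,d\beta_b(u)(\cdot|B_b),$$
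$$\tau(\mu):=\varepsilon\,\Lambda\Big(p(\mu),\int\bar\ell\,d\mu(\cdot|B_a)\Big),\qquad\Psi(\mu):=\mu^{\tau(\mu)}.$$
All these maps are continuous. They involve only the original belief maps, so the definitions are not circular.

We claim that $\Psi$ is a homeomorphism of $\Delta_a(T_b)$. Fix $\nu\in\Delta_a(T_b)$. By Lemma 1(ii), $\Psi(\mu)=\nu$ if and only if $\mu=\nu^{-r}$ for a number $r$ that satisfies
$$r=\tau(\nu^{-r}).\tag{C.2}$$
The right side of (C.2) takes values in $[0,\varepsilon]$. By Lemma 1(iv), it is Lipschitz in $r$ with constant $2L\varepsilon<\frac12$. So (C.2) has a unique solution $r(\nu)\in[0,\varepsilon]$, and $\Psi$ is a bijection. The iterates
$$r_0(\nu):=0,\qquad r_{n+1}(\nu):=\tau(\nu^{-r_n(\nu)})$$
are continuous in $\nu$, and they satisfy $|r_n(\nu)-r(\nu)|\le2^{-n}\varepsilon$. Hence $r(\cdot)$ is continuous, and so is $\Psi^{-1}(\nu)=\nu^{-r(\nu)}$. This proves the claim.

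Let $\mathcal T'$ have the belief maps $\beta'_a:=\Psi^{-1}\circ\beta_a$ and $\beta'_b:=\beta_b$. By Lemma 1(iii), it is an $\eta$-perturbation of $\mathcal T$.

Suppose that $t\leadsto_k t'$ in $\mathcal T'$, with intermediate type $u$. Then $\bar\ell(u)=\ell(t')$, and $p(\xi^k\otimes\delta_u)=\lambda(k)$ by (5.2). So $\tau(\xi^k\otimes\delta_u)=\varepsilon F_k(\ell(t'))$, and
$$\beta_a(t)=\Psi(\xi^k\otimes\delta_u)=\xi^{\,k+\varepsilon F_k(\ell(t'))}\otimes\delta_u.$$
By (5.2) and (C.1), $\ell(t)=F_k(\ell(t'))$. The same display then shows that $t\leadsto_{k+\varepsilon\ell(t)}t'$ in $\mathcal T$. $\blacksquare$

**Proof of Lemma 4.** For each $k$, the triples $(t,u,t')$ that satisfy (5.3) with $r=k$ form a compact set. So $X_k$ and the graph of $\sigma$ are compact, and $\sigma$ is continuous.

We obtain $P$ by the Krylov–Bogolyubov averaging argument. By completeness, for each $t'\in T_a^*$ and each $k$ we can choose $e_k(t')\in X_k$ with $\sigma(e_k(t'))=t'$. Let $P_0$ be any Dirac measure on $T_a^*$, and define finitely supported measures by
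$$P_{n+1}:=\frac13\sum_{k=1}^3\sum_{t'}P_n(\{t'\})\,\delta_{e_k(t')}.$$
For every continuous $g:T_a^*\to\mathbb R$,
$$\int_{X_k}g\circ\sigma\,dP_{n+1}=\frac13\int g\,dP_n.$$
Hence the averages $\bar P_N:=N^{-1}\sum_{n=1}^NP_n$, which belong to $\Delta(X)$, satisfy
$$\Big|\int_{X_k}g\circ\sigma\,d\bar P_N-\frac13\int g\,d\bar P_N\Big|\le\frac{\|g\|_\infty}{N}.$$
Let $P$ be a limit point of these averages in the compact space $\Delta(X)$. The sets $X_k$ are compact and disjoint, so $\mathbf 1_{X_k}\cdot(g\circ\sigma)$ is continuous on $X$. Passing to the limit gives $\int_{X_k}g\circ\sigma\,dP=\frac13\int g\,dP$. Continuous functions determine finite Borel measures on $T_a^*$, so (5.4) follows. $\blacksquare$

**Proof of Lemma 5.** Part (i): Let $N$ be the complement of $Z$. If $t\in N\cap X_k$, then $\sigma(t)\in N\setminus E_k$. Each point belongs to at most two of the sets $N\setminus E_k$. So (5.4) gives
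$$P(N)\le\frac13\sum_{k=1}^3P(N\setminus E_k)\le\frac23P(N),$$
and $P(N)=0$.

Part (ii): If $z$ is a $\theta$-phase and $z'$ is a $\theta'$-phase, then $w:=z\,\overline{z'}$ is a $(\theta-\theta')$-phase. By (5.4),
$$\int w\,dP=\frac{\chi(\theta-\theta')+2}{3}\int w\,dP.$$
The factor differs from $1$, so the integral is zero.

Part (iii): Let $\mathcal F_n$ be the $\sigma$-algebra on $\Omega$ generated by $\kappa_0,\dots,\kappa_{n-1}$ and $\psi\circ\sigma^n$. These $\sigma$-algebras increase, because $\psi\circ\sigma^n$ is a Borel function of $(\kappa_n,\psi\circ\sigma^{n+1})$. The map $t\mapsto(\kappa_n(t),\psi(\sigma^n(t)))_{n\ge0}$ is a continuous injection of the compact space $\Omega$, so it is a homeomorphism onto its image. Hence $\bigcup_n\mathcal F_n$ generates the Borel $\sigma$-algebra of $\Omega$.

Suppose that a $\theta$-phase $z$ is orthogonal to all bounded Borel functions of $\psi$. Fix a word $(k_0,\dots,k_{n-1})$ in which the letter $1$ occurs $c$ times. Let $D$ be the event that $(\kappa_0,\dots,\kappa_{n-1})$ equals this word. Since $\sigma$ preserves $P$, we have $z=\chi(c\theta)\,(z\circ\sigma^n)$ almost surely on $D$. By (5.5), for every bounded Borel $g$,
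$$\int_Dz\cdot g(\psi\circ\sigma^n)\,dP=3^{-n}\chi(c\theta)\int z\cdot g(\psi)\,dP=0.$$
Thus the conditional expectation of $z$ given $\mathcal F_n$ vanishes for every $n$. By martingale convergence, $z=0$ almost surely. This contradicts $|z|=1$. $\blacksquare$

**Proof of Lemma 6.** Write the points of the middle-thirds Cantor set as
$$y=\sum_{n\ge0}2\,d_n(y)\,3^{-n-1},\qquad d_n(y)\in\{0,1\}.$$
Let $R(y)$ equal $3y$ on $[0,\frac13]$, $2-3y$ on $[\frac13,\frac23]$, and $3y-2$ on $[\frac23,1]$. This map is Lipschitz, and on the Cantor set it deletes the first digit.

Let $J_0:=[0,\frac12]$ and $J_1:=[\frac12,1]$, viewed as closed arcs of $\mathbb R/\mathbb Z$. Let $G$ be the set of pairs $(y,x)$, with $y$ in the Cantor set and $x\in\mathbb R/\mathbb Z$, such that
$$x+n\theta\in J_{d_n(y)}\qquad\text{for all }n\ge0.$$
The set $G$ is compact.

If $x\ne x'$, the set of those $r$ for which $x+r$ is interior to $J_0$ and $x'+r$ is interior to $J_1$ is open and non-empty. Since $\theta$ is irrational, it contains $n\theta$ for some $n\ge0$. So no $y$ is paired with both $x$ and $x'$. Hence $G$ is the graph of a function $q$ on a compact set $K$, and $q$ is continuous because its graph is compact. If $(y,x)\in G$, then $(R(y),x+\theta)\in G$. This gives $R(K)\subseteq K$ and $q\circ R=q+\theta$.

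Every $x$ is paired with some $y$. This $y$ is unique unless $x+n\theta\in\{0,\frac12\}$ for some $n\ge0$, which happens for only countably many $x$. Outside this countable set, $q^{-1}$ has a closed graph and takes values in a compact space, so it is continuous. $\blacksquare$
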